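# Who Hears the Truth: Selective Communication in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask to which of her neighbours a player can reveal her information exactly in the communication-coordination game of Bhowmik, Ghosh, Kundu, and Saha (2026), with independent continuous signals and one round of private messages. In every equilibrium, and for almost every signal, the neighbours who learn it form a *balanced* audience: each puts the same total coordination weight on uninformed players as the sender does. With identical preferences, the possible sets of fully informed neighbours are exactly the balanced ones. They are cliques in regular networks, deciding whether a nonempty one exists is NP-complete, and in random networks of large mean degree $d=o(n^{1/3})$ the largest has size of order $\sqrt d$. For a uniform signal, balance also decides whether the truth can be approached as biases converge. Finally, with a uniform signal and identical preferences, we bound the trade-off between the size of an audience and its information in triangle-free regular networks of large degree.

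## 1. Introduction

People are seldom equally frank with everyone they work with. Consider an engineer who must agree schedules with two colleagues, each of whom also works with someone she never meets. All of them want the same outcome. Her colleagues discount her news, because their other partners have not heard it, and this tempts her to overstate it. If she keeps one colleague in the dark, however, she must discount the news herself, and she can then be honest with the other. This paper determines whom a player can tell the truth.

Our question belongs to the literature on cheap talk begun by Crawford and Sobel (1982). Farrell and Gibbons (1989) and Goltsman and Pavlov (2011) study several receivers whose decisions do not interact, so that private conversations can be analysed separately. Hagenbach and Koessler (2010) and Galeotti, Ghiglino, and Squintani (2013) characterise truthful networks with binary signals. The former show that a coordination motive shared by all players ties private conversations together. Alonso, Dessein, and Matouschek (2008) show how coordination leads to exaggeration, and Munif et al. (2026) derive exaggeration from network position.

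Two recent papers are closest to ours. Bhowmik et al. (2026) introduce the game we study. They derive continuation actions on any network, and analyse Bayesian communication on the complete network and the three-player star when a player sends one message to all her neighbours. Pin (2026), in a Gaussian model without biases, proves that *all* links can be fully revealing if and only if every component is a clique. He also gives an example in which only some links are. We characterise which links can be fully revealing on an arbitrary network, without restricting what is said on the others, which may be coarse, random, or different for each neighbour.

Our first result holds for all biases and coordination weights: the set of neighbours who learn the sender's signal is almost surely balanced. With identical preferences, it leads to an exact characterisation. If $i$ always tells $j$ the truth, she must tell the truth to exactly $n_i-n_j$ of her other neighbours who are not linked to $j$, where $n_i$ and $n_j$ are degrees. The rest of those neighbours must ignore her. We also obtain exact characterisations with arbitrary biases in regular networks with a common weight and in triangle-free networks. An example shows that some such restriction is needed.

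We next study balanced audiences under identical preferences. Finding one is NP-hard. In a sparse random network of large mean degree $d$, a typical player can be truthful with at most about $\sqrt{d/2\pi}$ neighbours at once, and we find the exact constant as a function of her degree.

Finally, we turn to approximate truth with a uniform signal. Near a profile of equal biases, the least residual variance of a group is at most proportional to the change in preferences if the group lies in a balanced audience. Otherwise it is bounded away from zero. With identical preferences on a triangle-free regular network of large degree, informing a share $\mu$ of one's neighbours leaves them, at best, between $\mu/4$ and $\mu/(3+\mu)$ of the prior variance.

Section 2 sets out the game and Section 3 defines balance. Section 4 reduces equilibrium to a problem for each sender. Sections 5 and 6 treat exact and approximate truth, and Section 7 concludes.

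## 2. The Model

The players $N=\{1,\dots,n\}$ are connected by an undirected network. Player $i$ has neighbours $N_i$ and degree $n_i$. She observes a type $k_i\in[0,1]$. Types are independent and have positive densities, and the state is $\theta=\sum_ik_i$.

### 2.1 Communication Game

Each player $i$ sends a costless message $m_{ij}\in[0,1]$ to each $j\in N_i$. Messages are simultaneous, and only $i$ and $j$ observe $m_{ij}$. Players may randomise privately.

### 2.2 Coordination Game

Players then choose actions $a_i\in\mathbb R$, with payoffs
$$u_i=-(a_i-\theta-b_i)^2-\sigma_i\sum_{j\in N_i}(a_i-a_j)^2,\qquad \sigma_i>0 .$$
Preferences are *identical* if neither $b_i$ nor $\sigma_i$ depends on $i$. Put $D_i:=1+\sigma_in_i$, and let $B$ be the unique solution of
$$D_iB_i=b_i+\sigma_i\sum_{j\in N_i}B_j,\qquad i\in N.$$
Thus $B_i$ is the centrality-weighted bias of Bhowmik et al. (2026). If all biases are equal, so are all the $B_i$.

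## 3. The Notion of Balance

Fix a sender $i$. An *audience* is a set $S\subseteq N_i$. For $j\in N_i$, write
$$\delta_j:=B_i-B_j,\qquad Y_j:=N_i\setminus(N_j\cup\{j\}).$$
We call the members of $Y_j$ the *strangers* of $j$.

**Definition 3.1.** The *exposure* of $j\in S\cup\{i\}$ is
$$e_j(S):=\sigma_j\,\bigl|N_j\setminus(S\cup\{i\})\bigr|.$$
The audience $S$ is *balanced* if $e_j(S)=e_i(S)$ for every $j\in S$. It is *aligned* if $\delta_j=0$ for every $j\in S$.

With a common weight and positive exposure, balance says that $S\cup\{i\}$ is an out-regular set in the sense of Caro, Hansberg, and Henning (2012).

**Lemma 3.2.** *The audience $N_i$ is balanced if and only if $i$ is linked to every other player in her component. If $\sigma_j=\sigma$ for all $j$, then:*

1. *$S$ is balanced if and only if $|S\cap Y_j|=n_i-n_j$ for every $j\in S$;*
2. *in a regular network, $S$ is balanced if and only if it is a clique;*
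3. *if no two neighbours of $i$ are linked, $S$ is balanced if and only if each member has degree $n_i-|S|+1$.*

*Proof.* The first claim follows from $e_i(N_i)=0$. For part 1, note that $e_i(S)=\sigma(n_i-|S|)$ and $e_j(S)=\sigma(n_j-|S|+|S\cap Y_j|)$. Parts 2 and 3 are special cases. ∎

## 4. Equilibrium

By an equilibrium we mean a perfect Bayesian equilibrium with square-integrable actions. Our necessary conditions use no restriction on off-path beliefs, and our constructions use pure strategies.

**Definition 4.1.** Neighbour $j$ *learns* $k_i$ when her posterior about $k_i$ is a point mass. The *truthful audience* of $i$ in an equilibrium is the set of neighbours who learn $k_i$ with probability one.

### 4.1 Characterisation of Equilibrium Action Strategies

Write $s_i:=k_i-\mathbb E k_i$. Actions split into separate responses to each sender, much as in Calvó-Armengol, de Martí, and Prat (2015).

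**Lemma 4.2.** *Fix communication strategies. For each $i$, the system*
$$D_it^i=s_i+\sigma_i\sum_{j\in N_i}x^i_j,\qquad D_jx^i_j=\mathbb E\Bigl[s_i+\sigma_jt^i+\sigma_j\sum_{l\in N_i\cap N_j}x^i_l\Bigm|m_{ij}\Bigr]\quad(j\in N_i)\tag{4.1}$$
*has a unique bounded solution. Each component has mean zero, and its $L^2$ and $L^\infty$ norms are at most those of $s_i$. Up to null sets, the unique continuation equilibrium is*
$$a_j=\mathbb E\theta+B_j+t^j+\sum_{i\in N_j}x^i_j.\tag{4.2}$$

*Proof.* For $p\in\{2,\infty\}$, system (4.1) defines a contraction in the maximum of the $L^p$ norms, with modulus at most $\max_j\sigma_jn_j/D_j<1$. The contraction preserves mean-zero vectors and the ball of radius $\|s_i\|_p$. This proves the first two claims.

Actions form a continuation equilibrium if and only if
$$D_ja_j=\mathbb E_j\Bigl[\theta+b_j+\sigma_j\sum_{l\in N_j}a_l\Bigr]$$
for all $j$, where $\mathbb E_j$ conditions on $j$'s information. This system is also a contraction.

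Variables with different superscripts are independent. On a variable with superscript $i$, the operator $\mathbb E_j$ is the identity if $i=j$, conditions on $m_{ij}$ if $i\in N_j$, and gives zero otherwise. Matching the constants and then each superscript verifies (4.2). ∎

### 4.2 The Sender's Problem

Fix $i$ and drop the superscript. Let $s=s_i$ range over the compact interval $I$. Define
$$\Lambda(s;t,x):=\Bigl(t-s-\sigma_i\sum_{j\in N_i}\delta_j\Bigr)^2+\sigma_i\sum_{j\in N_i}(t+\delta_j-x_j)^2 .$$
The minimising $t$ satisfies the first equation of (4.1), and
$$\min_t\Lambda=\Bigl(s+\sigma_i\sum_j\delta_j\Bigr)^2+\sigma_i\sum_j(x_j-\delta_j)^2-\frac1{D_i}\Bigl(s+\sigma_i\sum_jx_j\Bigr)^2.\tag{4.3}$$
Given nondecreasing functions $t$ and $(x_j)_{j\in N_i}$ on $I$, put
$$h_j(s):=s+\sigma_jt(s)+\sigma_j\sum_{l\in N_i\cap N_j}x_l(s).$$
This function is strictly increasing. Call $(t,x)$ *admissible* if the following two conditions hold.

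- **(O)** $D_jx_j=\mathbb E[h_j\mid x_j]$ almost surely, for each $j\in N_i$.
- **(IC)** For every $s$, the pair $(t(s),x(s))$ minimises $\Lambda(s;\cdot)$ over $\mathbb R\times\prod_jx_j(I)$.

Let $A(s)$ be the set of $j\in N_i$ for which $s$ is the only type with response $x_j(s)$.

**Lemma 4.3.**

1. *In every equilibrium, the solution of (4.1) almost surely equals an admissible profile, and $A(s)$ is almost surely the set of neighbours who learn $k_i$.*
2. *Give each sender an admissible profile for which (O) holds on every level set of every $x_j$. Then there is an equilibrium in which each message reveals exactly the corresponding level set.*

*Proof.* *Payoffs.* Suppose that $i$ sends messages inducing the responses $x_j$, and acts as in (4.2) with any real $t$ in place of $t^i$. The terms due to other senders are unaffected, have mean zero, and are independent of her type. Since $b_i-B_i=\sigma_i\sum_j\delta_j$, her expected loss is $\Lambda(s;t,x)$ plus a constant.

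By independence and Fubini's theorem, almost every message on link $ij$ induces the response given by (4.2). She can combine such messages freely across links. Hence her equilibrium choice almost surely minimises $\Lambda$ over $\mathbb R\times\prod_jX_j$, where $X_j$ is the compact support of the law of $x_j$.

*Monotonicity.* If $t$ and $t'$ are optimal for $s<s'$, adding the two optimality inequalities gives $t\le t'$. Given an optimal $t$, a vector $x$ is optimal exactly when each $x_j$ is a nearest point of $X_j$ to $t+\delta_j$. Every such vector satisfies $D_it=s+\sigma_i\sum_jx_j$, so these nearest points are unique. They are also nondecreasing in $t$.

The minimiser is therefore unique outside a countable set of types, and any selection is nondecreasing and satisfies (IC). Condition (O) follows from (4.1) by iterated expectations.

*Learning.* If $j\in A(s)$, her message determines $x_j$ and hence $s$. Conversely, if she learns $s$, then (4.1) gives $D_jx_j(s)=h_j(s)$. This holds for at most one type in each of the countably many intervals on which $x_j$ is constant.

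*Part 2.* Use one message for each level set, and let every unused message be read as one fixed used message. Actions follow (4.2), with a player's own $t$ recomputed from (4.1) after she deviates. By (O) and the proof of Lemma 4.2, these actions are optimal at every history. By (IC), so are the messages. ∎

Silence, that is, $x_j\equiv0$ and $t=s/D_i$, is always admissible. We may therefore construct equilibria one sender at a time.

## 5. Characterisation of Truthful Audiences

### 5.1 Who Learns the Type

**Theorem 5.1.** *Let the network, the biases, the weights and the priors be arbitrary.*

1. *In every equilibrium, the set of neighbours who learn $k_i$ is almost surely balanced. Moreover, $x_j(s)=t(s)+\delta_j$ for almost every $s$ and all $j\in A(s)$.*
2. *If each player $i$ is assigned a balanced and aligned audience $S_i$, there is an equilibrium in which each $i$ reveals her type to $S_i$ and says nothing to anyone else.*

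*Proof.* *Part 1.* We use only admissibility. Suppose $x_j(s)\neq t(s)+\delta_j$. By (IC), the open interval between these numbers misses $x_j(I)$, so $x_j(s)$ is isolated in $x_j(I)$ from one side. There are countably many such values. If $j\in A(s)$, each is taken by a single type. Together with (O), this shows that for almost every $s$,
$$x_j(s)=t(s)+\delta_j\quad\text{and}\quad D_jx_j(s)=h_j(s)\qquad\text{for all }j\in A(s).\tag{5.1}$$

Let $A(s)=S$ on a set of positive probability. On this set each $x_l$ with $l\notin S$ takes countably many values, one for each interval of constancy. Hence it contains two types, both satisfying (5.1), at which all these $x_l$ agree.

Take differences between the two types. Then $\Delta x_j=\Delta t$ for $j\in S$, and $\Delta x_l=0$ for $l\notin S$. The sender's first-order condition and (5.1) become
$$(1+e_i(S))\,\Delta t=\Delta s,\qquad(1+e_j(S))\,\Delta t=\Delta s\quad(j\in S).$$
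Since $\Delta s\ne0$, the audience $S$ is balanced.

*Part 2.* Write $S=S_i$. Put $t=x_j=s/(1+e_i(S))$ for $j\in S$, and $x_l=0$ for $l\notin S$. Condition (O) holds for $j\in S$ by balance, and for $l\notin S$ because all means are zero. By alignment, any choice of the sender gives
$$\Lambda\ge\Bigl(t-s-\sigma_i\sum_{l\notin S}\delta_l\Bigr)^2+\sigma_i\sum_{l\notin S}(t+\delta_l)^2 .$$
The right-hand side is minimised at $t=s/(1+e_i(S))$, and the prescribed profile attains this minimum. Apply Lemma 4.3. ∎

The set $A(s)$ can vary with the type. Theorem 5.1 therefore does not yet show that the truthful audience is balanced.

**Theorem 5.2.** *Suppose that one of the following holds:*

- *(a) preferences are identical;*
- *(b) the network is regular and the weight $\sigma$ is common;*
- *(c) no two neighbours of $i$ are linked.*

*Then $T\subseteq N_i$ is the truthful audience of $i$ in some equilibrium if and only if it is balanced and aligned. In any such equilibrium, a neighbour outside $T$ who is a stranger of some member of $T$ does not respond to $i$'s message.*

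*Proof.* Sufficiency is Theorem 5.1. For necessity, we may assume that $T$ is nonempty. Let $j\in T$. Taking expectations in (5.1) gives $\delta_j=0$, so $T$ is aligned and $x_j=t$ almost surely. With a common weight, subtracting $j$'s first-order condition from the sender's gives
$$\sum_{l\in Y_j}x_l=(n_i-n_j)\,t\quad\text{almost surely}.\tag{5.2}$$

*Case (a).* By Theorem 5.1 and Lemma 3.2, almost surely exactly $n_i-n_j$ members of $Y_j$ lie in $A(s)$, and each of them has $x_l=t$. Hence
$$\sum_{l\in Y_j\setminus A(s)}x_l(s)=0\quad\text{almost surely}.\tag{5.3}$$
Let $Y^*$ be the set of $l\in Y_j$ for which $x_l$ is not almost surely zero. Almost surely, $A(s)\cap Y_j\subseteq Y^*$.

Each $x_l$ with $l\in Y^*$ is nondecreasing with mean zero, so all of them are negative on some interval of lowest types. On that interval, (5.3) forces $Y^*\subseteq A(s)$ almost surely. Thus $|Y^*|=n_i-n_j$.

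Counting now gives $A(s)\cap Y_j=Y^*$ for almost every $s\in I$. Therefore $T\cap Y_j=Y^*$. So $T$ is balanced, and $x_l=0$ for $l\in Y_j\setminus T$.

*Case (b).* By (5.2), the nondecreasing mean-zero functions $x_l$, $l\in Y_j$, sum to zero. Each is therefore zero, and $T$ is a clique.

*Case (c).* Now (5.1) reads $(D_j-\sigma_j)t=s$. Hence $\sum_lx_l$ is continuous on the interior of $I$, and by monotonicity so is each $x_l$.

Suppose a nondegenerate level set $J$ of $x_l$ has a right endpoint $v$ in the interior of $I$. By (O), $D_lx_l=\mathbb E[h_l\mid J]<h_l(v)$ on $J$, whereas $D_lx_l\ge h_l(v)$ almost everywhere above $v$. This contradicts continuity, and left endpoints are excluded in the same way.

Each $x_l$ is thus either zero or strictly increasing on the interior. So $A(s)=T$ almost surely, and Theorem 5.1 applies. ∎

**Remark 5.3.** With identical preferences, the truth never travels to a neighbour of higher degree. On a ring of four or more players, a player can be truthful with either neighbour but not with both. The centre of a three-player star can be truthful with both neighbours but not with exactly one. For arbitrary weights, Theorem 5.1 and Lemma 3.2 show that all links can be fully revealing only if every component is a clique. This is the counterpart of Proposition 3 of Pin (2026).

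Outside cases (a)–(c), the Appendix gives an equilibrium whose truthful audience lies in no balanced and aligned audience. Such equilibria depend on the prior.

**Proposition 5.4.** *Fix any network, biases and weights. A set $T\subseteq N_i$ can be told the truth in equilibrium under every prior if and only if it is contained in a balanced and aligned audience.*

*Proof.* Sufficiency is Theorem 5.1. For necessity, Lemma 4.2 gives $\|x_l-t\|_2^2\le4\operatorname{Var}(k_i)$. By (5.1) and Chebyshev's inequality,
$$\Pr(l\in A(s))\le4\operatorname{Var}(k_i)/\delta_l^2\qquad\text{whenever }\delta_l\ne0.$$
Under a prior with sufficiently small variance, $A(s)$ is therefore aligned with positive probability. It is almost surely balanced and contains $T$. ∎

### 5.2 Finding an Audience

Preferences are identical throughout this subsection.

**Proposition 5.5.** *Given a network and a player $i$, it is NP-complete to decide whether her truthful audience is nonempty in some equilibrium.*

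*Proof.* By Theorem 5.2, the question is whether a nonempty balanced audience exists, which is in NP. We reduce from Exact Cover by 3-Sets (Garey and Johnson, 1979). Let $\mathcal F$ be a family of triples whose union is a set $U$ of size $3c$.

Form a graph $H$ on $U\cup\mathcal F\cup\{z\}$ by joining each triple to its elements, and joining $z$ to every other vertex. Assign the demands
$$r_u=2\quad(u\in U),\qquad r_F=4\quad(F\in\mathcal F),\qquad r_z=4c.$$
Let $N_i$ be the vertex set of $H$, and link two of its members exactly when they are not adjacent in $H$. Attach $\deg_H(v)-r_v\ge0$ new pendant players to each $v$. Then $n_i-n_v=r_v$. Hence $S$ is balanced if and only if each $v\in S$ has exactly $r_v$ neighbours of $H$ in $S$.

A triple in a balanced $S$ forces its three elements and $z$ into $S$. An element in $S$ forces a triple into $S$. So a nonempty balanced $S$ contains $z$, and its triples partition its elements. The demand of $z$ then requires exactly $c$ triples, which cover $U$. Conversely, an exact cover together with $U$ and $z$ is balanced. ∎

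Let $M_i$ be the largest size of $i$'s truthful audience over all equilibria. Let $\varphi$ be the standard normal density. Since $|\varphi'|<1/4$, the equation $\psi=\varphi(z-\psi)$ has a unique solution $\psi(z)>0$.

**Theorem 5.6.** *Fix $i$, and let each link be present independently with probability $p\le1/2$, where $d:=np\to\infty$. There is an absolute constant $K$ such that $M_i\le K\sqrt d$ with probability tending to one. If also $d^3/n\to0$, then*
$$\frac{M_i}{\sqrt d}-\psi\Bigl(\frac{n_i-d}{\sqrt d}\Bigr)\longrightarrow0\quad\text{in probability.}$$

*Proof.* Condition on $N_i$, and put $z=(n_i-d)/\sqrt d$. We may assume $|z|\le d^{1/4}$, so that $n_i/d\to1$.

*Upper bound.* For an audience $S$ of size $r$, the numbers $|N_j\setminus(S\cup\{i\})|$, $j\in S$, are independent $\mathrm{Bin}(n-1-r,p)$ variables. Each equals $n_i-r$ with probability at most $K'/\sqrt d$, for an absolute constant $K'$. The expected number of balanced audiences of size $r$ is therefore at most
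$$\binom{n_i}r\Bigl(\frac{K'}{\sqrt d}\Bigr)^r\le\Bigl(\frac{2eK'\sqrt d}{r}\Bigr)^r.$$
The sum of these bounds over $r\ge4eK'\sqrt d$ tends to zero.

*Sparse case.* The expected number of links within $N_i$ is $O(d^3/n)$, so with probability tending to one there are none. Let $W_r$ count the $j\in N_i$ having exactly $n_i-r$ neighbours outside $N_i\cup\{i\}$. By Lemma 3.2, a balanced audience of size $r\geq1$ then exists if and only if $W_r\ge r$.

Each $W_r$ is binomial. The local limit theorem gives, uniformly in $r$,
$$\mathbb EW_r=\sqrt d\,\bigl(\varphi(z-r/\sqrt d)+o(1)\bigr).$$
For fixed $\varepsilon>0$, Chernoff's bound gives $\Pr(|W_r-\mathbb EW_r|>\varepsilon\sqrt d)\le2e^{-c\sqrt d}$ with $c=c(\varepsilon)>0$. We may take a union bound over $r\le n_i$. Since $y\mapsto y-\varphi(z-y)$ has slope at least $3/4$, the largest feasible $r$ is $\sqrt d\,(\psi(z)+o(1))$. ∎

The function $\psi$ peaks at $z=1/\sqrt{2\pi}$, where it equals $1/\sqrt{2\pi}$, and it vanishes in both tails. Players with slightly more links than average can thus be truthful with the most neighbours.

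## 6. Approximate Truth

Balance is an equality, so it matters what survives when it fails. In this section $k_i$ is uniform on $[0,1]$. Let
$$\rho_j:=\frac{\mathbb E\operatorname{Var}(k_i\mid m_{ij})}{\operatorname{Var}(k_i)}$$
be the share of variance that $j$ fails to learn.

### 6.1 Small Changes in Preferences

Fix the network and a nonempty $T\subseteq N_i$. For parameters $\pi=(\sigma_j,b_j)_{j\in N}$, let $\mathcal R(\pi)$ be the infimum of $\sum_{j\in T}\rho_j$ over all equilibria.

**Theorem 6.1.** *Let all biases be equal at $\pi^0$. If $T$ lies in an audience that is balanced at $\pi^0$, then $\mathcal R(\pi)=O(|\pi-\pi^0|)$. Otherwise $\mathcal R$ is bounded away from zero near $\pi^0$.*

*Proof.* Let $S\supseteq T$ be balanced at $\pi^0$, and let $\varepsilon=|\pi-\pi^0|>0$ be small. Constants below do not depend on $\pi$.

*Responses.* Let $i$ announce the same cell of an interval partition to each member of $S$, and nothing to the others. If the cell has mean $q$, condition (O) is solved by $x_j=w_jq$ for $j\in S$, where
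$$D_jw_j=1+\sigma_j\sum_{l\in N_j\cap(S\cup\{i\})}w_l,\qquad j\in S\cup\{i\}.$$
The $w_j$ are smooth in $\pi$, and at $\pi^0$ they all equal $w:=1/(1+e_i(S))$. Let $L(\mathbf q;s)$ be the loss (4.3) from inducing a mean $q_j$ in each $j\in S$.

*Common reports.* Up to a function of $s$, the loss $L(q\mathbf 1;s)$ is a positive multiple of $(q-\alpha s-\gamma)^2$. At $\pi^0$ we have $\alpha=1$ and $\gamma=0$. Indifference at the cutoffs $-\frac12=p_0<\dots<p_R=\frac12$ requires
$$p_{r+1}-2p_r+p_{r-1}=4\bigl((\alpha-1)p_r+\gamma\bigr),\tag{6.1}$$
whose right-hand side is at most $K\varepsilon$ in absolute value.

Take $R=\lfloor(2K\varepsilon)^{-1/2}\rfloor$, and consider the partitions whose cell lengths all lie in $[\frac1{2R},\frac3{2R}]$. Insert one on the right of (6.1), and solve for the cutoffs on the left. The new lengths differ from $1/R$ by at most $K\varepsilon R\le\frac1{2R}$. Brouwer's theorem therefore gives a solution with all lengths of order $\sqrt\varepsilon$. As $\alpha>0$, every type prefers her own cell among the common reports.

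*Different reports.* Define
$$\Gamma:=L(\mathbf q;s)-\frac1{|S|}\sum_{j\in S}L(q_j\mathbf 1;s).$$
Let $\bar q$ be the mean of the $q_j$, and let $v:=\|\mathbf q-\bar q\mathbf 1\|$. At $\pi^0$, formula (4.3) gives $\Gamma=\sigma_i^2w^2|S|v^2/D_i$. For every $\pi$, the function $\Gamma$ is a polynomial in $(\mathbf q,s)$ that vanishes when $v=0$, and its coefficients are smooth in $\pi$. Hence $\Gamma\ge cv^2-K'\varepsilon v$ for some $c>0$.

If two reports differ, $v$ is at least of order $\sqrt\varepsilon$, so $\Gamma>0$. Such reports are then worse than some common report. Thus (IC) holds, and $\rho_j=O(\varepsilon)$ for $j\in S$.

*Converse.* Suppose that $\pi\to\pi^0$ along a sequence of equilibria with $\rho_j\to0$ for all $j\in T$. By Helly's theorem, a subsequence of the admissible profiles converges pointwise. Condition (IC) passes to the limit. So does (O), written as $\mathbb E[f(x_j)(D_jx_j-h_j)]=0$ for all continuous $f$.

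For $j\in T$, put $q_j=\mathbb E[s\mid m_{ij}]$. By (4.1), $\mathbb E[f(q_j)(D_jx_j-h_j)]=0$ along the sequence, and $q_j\to s$ in $L^2$. In the limit, therefore, $D_jx_j=h_j$ almost surely, so $x_j$ is strictly increasing. The proof of Theorem 5.1 applies to the limit profile and yields a balanced audience containing $T$. ∎

**Remark 6.2.** Bhowmik et al. (2026, Theorem 5.1) show that public communication on the complete network admits arbitrarily fine partitions as biases converge. Theorem 6.1 gives the corresponding conclusion for private messages, and identifies where it holds on any network.

### 6.2 Large Audiences

In a triangle-free regular network with identical preferences, only one neighbour can be told the truth. We now bound what can be told to many.

**Theorem 6.3.** *Let preferences be identical. Suppose that $i$ and all her neighbours have degree $d\ge2$, and that no two of these neighbours are linked. For a nonempty $S\subseteq N_i$, let $\mu=|S|/d$, and let $\rho$ be the average of $\rho_j$ over $S$. Every equilibrium satisfies*
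$$\rho\ \ge\ \max\Bigl\{\frac\mu4,\ \frac\mu3(1-\rho)^2\Bigr\}-O(1/d),$$
*and some equilibrium has $\rho=\mu/(3+\mu)+O(1/d)$. The implied constants depend only on $\sigma$.*

*Proof.* *Scaling.* Since all $\delta_j=0$, we may rescale so that $s$ is uniform on $[-1,1]$. Put
$$D=1+\sigma d,\qquad\eta=\sigma/D<1/d,\qquad\kappa=\eta|S|<1,\qquad\xi_j=Dx_j,\qquad q_j=\mathbb E[s\mid m_{ij}].$$
Then $\kappa=\mu+O(1/d)$, and (4.1) becomes
$$Dt=s+\eta\sum_l\xi_l,\qquad\xi_j=q_j+\eta\,\mathbb E[Dt\mid m_{ij}].$$
These equations give $|\xi_j|\le3$, $|Dt|\le4$ and $|\xi_j-q_j|\le4/d$. Bars will denote averages over $S$.

*Lower bound.* We integrate an envelope condition, an approach used for mediation by Goltsman et al. (2009). Define the convex function
$$V(u):=\sup\Bigl\{2u\bar\xi+\kappa\bar\xi^{\,2}-\overline{\xi^2}\ :\ \xi\in\prod_{j\in S}\xi_j(I)\Bigr\}.$$
Since $\kappa<1$, we have $V(0)\le0$. Hold the messages to neighbours outside $S$ fixed. By (IC) and (4.3), type $s$ attains the supremum at $u(s):=s+\eta\sum_{l\notin S}\xi_l(s)$. Hence $2\bar\xi(s)$ is a subgradient of $V$ at $u(s)$.

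The function $u(s)-s$ is nondecreasing and $\mathbb Eu=0$. If $s_0$ is the point where $u$ changes sign, then $u(r)\ge r-s_0$ for $r>s_0$, and $u(r)\le r-s_0$ for $r<s_0$. By convexity, $V'(r-s_0)\le2\bar\xi(r)$ for almost every $r>s_0$, with the reverse inequality for $r<s_0$. Therefore, for every $s$,
$$2(s-s_0)\bar\xi(s)+\kappa\bar\xi(s)^2-\overline{\xi^2}(s)\ \le\ V(s-s_0)\ \le\ 2\int_{s_0}^s\bar\xi(r)\,dr .$$
The expectation of the integral is $\mathbb E[\bar\xi\,(\operatorname{sgn}(s-s_0)-s)]$. Since $\mathbb E\bar\xi=0$, we obtain
$$4\,\mathbb E[s\bar\xi]-\mathbb E\overline{\xi^2}+\kappa\,\mathbb E\bar\xi^{\,2}\le2\,\mathbb E|\bar\xi|.$$
Replace $\xi_j$ by $q_j$, and use $\mathbb E[s\bar q]=\mathbb E\overline{q^2}=(1-\rho)/3$. This gives
$$1-\rho+\mu\,\mathbb E\bar q^{\,2}\le2\nu+O(1/d),\qquad\nu:=\mathbb E|\bar q|\le\mathbb E|s|=\tfrac12 .$$
The first bound follows from $\mathbb E\bar q^{\,2}\ge\nu^2$ and $2\nu-\mu\nu^2\le1-\mu/4$. The second follows from the Cauchy–Schwarz inequality $\mathbb E\bar q^{\,2}\ge3(\mathbb E[s\bar q])^2=(1-\rho)^2/3$.

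*Construction.* For $|S|=1$, use Theorem 5.1. Otherwise let $i$ send a common report to $S$ and nothing to the others. A cell with mean $q$ induces $\xi_j=(1+\eta)q/(1-\eta\kappa)$.

Because $\bar\xi^{\,2}\le\overline{\xi^2}$, the objective defining $V(s)$ is at most the average of $2s\xi_j-(1-\kappa)\xi_j^2$, with equality for common reports. So a common report is optimal. Type $s$ prefers the mean nearest to $\alpha s$, where
$$\alpha=\frac{1-\eta\kappa}{(1+\eta)(1-\kappa)}>1.$$
As in Alonso, Dessein, and Matouschek (2008), take the cutoffs $\pm\lambda^{-r}$, $r\ge0$, where $\lambda>1$ solves $\lambda+\lambda^{-1}+2=4\alpha$. Let type $0$ separate. Each interior cutoff type is indifferent between the adjacent cells, so this is an equilibrium. Summing the variances of the cells gives
$$\rho=\frac{(\lambda-1)^2}{4(\lambda^2+\lambda+1)}=\frac{\alpha-1}{4\alpha-1}=\frac{\kappa-\eta}{3+\kappa-\eta-3\eta\kappa}=\frac\mu{3+\mu}+O(1/d).\qquad∎$$

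**Remark 6.4.** In the large-degree limit, the bounds agree at $\mu=1$ and agree to first order as $\mu\to0$. Announcing whether $k_i$ exceeds $1/2$ gives $\rho=1/4$. Hence, in that limit, no system of private messages informs the whole neighbourhood better on average than this single bit. We have not determined the exact value for intermediate $\mu$.

## 7. Conclusion

Whether a player can be honest with one neighbour depends on what she tells the others. Her confidants discount her news according to their own uninformed contacts, and she is credible only if she discounts it equally. Withholding information from some neighbours can therefore be what makes honesty towards others possible. The exact trade-off in Theorem 6.3, and the size of truthful audiences in dense random networks, remain open.

## 8. Appendix

**An Audience That Changes with the News**

Let $k_i$ be uniform and let all weights equal one. Player $i$ has six neighbours, $j,l,l',z_1,z_2,z_3$. The only links among them join $j$ to each $z_r$. Add pendant players so that $n_j=n_l=n_{l'}=5$ and $n_{z_r}=3$. Choose the biases so that $B_l=-1/16$, $B_{l'}=1/16$, and all other entries of $B$ vanish.

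Measure everything in units of $1/16$, so that $s\in[-8,8]$, $\delta_l=1$ and $\delta_{l'}=-1$. Consider the following profile.

| | $t=x_j$ | $x_l$ | $x_{l'}$ | $x_{z_r}$ |
|---|---|---|---|---|
| $s\ge0$ | $(s+6)/5$ | $1$ | $t-1$ | $2$ |
| $s<0$ | $(s-6)/5$ | $t+1$ | $-1$ | $-2$ |

By symmetry it suffices to check $s\ge0$, where $s$ has conditional mean $4$ and $t$ has conditional mean $2$. Condition (O) for $j$, $l'$, $l$ and $z_r$ reads, respectively,
$$6t=s+t+6,\qquad6(t-1)=s+t,\qquad6\cdot1=4+2,\qquad4\cdot2=4+2+2.$$
All four hold.

For (IC), minimise $\Lambda$ over $x$ first. The result is $(t-s)^2$ plus an even function of $t$, so a type $s\ge0$ may restrict attention to $t\ge0$. Keeping only the terms for $l$ and the $z_r$ gives
$$\Lambda\ge(t-s)^2+t^2+3(t-2)^2.$$
The right-hand side is minimised at $t=(s+6)/5$, and the profile attains this minimum. By Lemma 4.3, it is an equilibrium.

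Thus $l'$ learns good news exactly and $l$ learns bad news exactly, although neither is aligned with the sender. The truthful audience is $\{j\}$. Any balanced audience containing $j$ must contain exactly one of her strangers $l$ and $l'$, and so cannot be aligned.

## References

**Alonso, R., Dessein, W., & Matouschek, N.** (2008). When does coordination require centralization? *American Economic Review, 98*(1), 145–179.

**Bhowmik, A., Ghosh, S. P., Kundu, I., & Saha, S.** (2026). Who says what: Strategic communication in networks. arXiv:2610.40230.

**Calvó-Armengol, A., de Martí, J., & Prat, A.** (2015). Communication and influence. *Theoretical Economics, 10*(2), 649–690.

**Caro, Y., Hansberg, A., & Henning, M. A.** (2012). Fair domination in graphs. *Discrete Mathematics, 312*(19), 2905–2914.

**Crawford, V. P., & Sobel, J.** (1982). Strategic information transmission. *Econometrica, 50*(6), 1431–1451.

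**Farrell, J., & Gibbons, R.** (1989). Cheap talk with two audiences. *American Economic Review, 79*(5), 1214–1223.

**Galeotti, A., Ghiglino, C., & Squintani, F.** (2013). Strategic information transmission networks. *Journal of Economic Theory, 148*(5), 1751–1769.

**Garey, M. R., & Johnson, D. S.** (1979). *Computers and Intractability*. Freeman.

**Goltsman, M., Hörner, J., Pavlov, G., & Squintani, F.** (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory, 144*(4), 1397–1420.

**Goltsman, M., & Pavlov, G.** (2011). How to talk to multiple audiences. *Games and Economic Behavior, 72*(1), 100–122.

**Hagenbach, J., & Koessler, F.** (2010). Strategic communication networks. *Review of Economic Studies, 77*(3), 1072–1099.

**Munif, H., Couthures, A., Varma, V. S., Lasaulce, S., & Başar, T.** (2026). Network-induced strategic communication in opinion dynamics. arXiv:2607.16036.

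**Pin, P.** (2026). Truthful communication and exclusive information clubs. arXiv:2605.02776.
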